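\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1.}}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{On the Failure of Transferability in Optimal Graph Signal Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denoising is a basic task in graph signal processing.
The error of a fixed graph filter depends only on the distribution of rooted balls of the graph and its signal, so it transfers between graphs that look alike locally.
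In this work, we ask whether the same holds for the smallest error that any denoiser can attain.
We show that it fails to the largest possible extent, even when the local structure is a regular tree.
For every $\varepsilon>0$, there is a degree $d$ and there are pairs of $d$-regular graphs on which a fixed one-hop function of white noise has the same local distribution, up to any prescribed radius.
On the first graph, all but an $\varepsilon$ fraction of the noise power can be removed.
On the second, no denoiser does asymptotically better than one that ignores the graph.
The same happens for stationary signals obtained by linear filtering of non-Gaussian noise.
The proof rests on an explicit construction of $d$-regular graphs on $n$ nodes, of logarithmic girth, whose adjacency matrices have rank at most $\varepsilon n$ modulo a prime.
\end{abstract}

\section{Introduction}\label{sec:intro}

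Methods in graph signal processing (GSP) are often designed on one graph and applied on another.
This is justified by transferability theorems, which state that a graph filter behaves similarly on graphs that approximate the same limit~\cite{Ruiz,Levie,LeJegelka}.
For sparse graphs, Roddenberry, Gama, Baraniuk, and Segarra~\cite{RGBS} describe a graph and its signal by a distribution of rooted balls, in the spirit of Benjamini and Schramm~\cite{BS}.
They show that this \emph{local distribution} determines the power spectrum of the signal, as well as the mean squared error of any fixed graph filter under white Gaussian noise.
These results concern the performance of a given method.
They leave open whether the local distribution determines the difficulty of the problem itself: if a signal model can be denoised well on one graph, can it be denoised well on every graph with the same local structure?

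There are reasons to expect a positive answer.
For filtered Gaussian noise, the optimal error is an integral against the spectral density, which is local.
Even the normalized rank of the adjacency matrix over the reals is continuous under local convergence~\cite{Luck,ATV}.
For discrete labels observed along edges, with a small amount of side information, El Alaoui and Montanari~\cite{AM} prove that local algorithms are asymptotically optimal on a broad class of amenable graphs.
They also show that local algorithms can be suboptimal on random regular graphs.
That result, which is the closest to ours, compares two kinds of estimator on one graph sequence, whereas we compare the unrestricted optimum on two sequences.
Combinatorial optima such as the independence ratio are known not to be local~\cite{HLS,LeWeber}.
There, one graph supports a local pattern that the other does not.
Here, the graph, the signal, and the observation have the same joint local distribution on both sides.

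We answer the question in the negative.
After fixing definitions in Section~\ref{sec:prelim}, we make the following contributions:
\begin{enumerate}
\item We give a binary one-hop signal model whose optimal error is nearly zero on one sequence of locally tree-like regular graphs, and asymptotically maximal on another (Section~\ref{sec:transfer}).
\item We obtain the same separation for stationary signals generated by linear graph filters, where the two optimal errors differ by almost the entire noise power (Section~\ref{sec:stationary}).
\item We construct the graphs behind both results. They are regular, have fixed degree and logarithmic girth, and have almost no rank modulo a prime, while suitable covers of them have almost full rank (Section~\ref{sec:graphs}).
\end{enumerate}
Apart from textbook facts, the proofs use only the relation between mutual information and estimation error of~\cite{GSV}.

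\section{Graph Signal Denoising}\label{sec:prelim}

Let $\G$ be a simple undirected graph with $n$ nodes and adjacency matrix $\bA$, which serves as the graph shift operator.
All graphs below are regular, so polynomials of $\bA$ and of the Laplacian give the same graph filters.
The \emph{girth} of $\G$ is the length of its shortest cycle.
A graph $\G'$ \emph{covers} $\G$ if there is a surjective map from the nodes of $\G'$ to those of $\G$ that sends the neighbors of each node bijectively onto the neighbors of its image.

Let $\bx\in\mathbb{R}^n$ be a random graph signal.
The rooted $K$-ball at a node is the subgraph induced by the nodes within $K$ hops of it, together with the values of $\bx$ on them.
The \emph{local distribution} $\mu_K(\G)$ is the law of this ball at a uniformly random node.
It is the mean, over $\bx$, of the measure associated with $(\G,\bx)$ in~\cite{RGBS}.

We observe $\by=\bx+\sigma\bw$, where $\sigma>0$ and $\bw$ is a standard Gaussian vector independent of $\bx$.
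The \emph{optimal error} is
\begin{equation}
  \mmse(\G;\sigma)=\inf_{\widehat{\bx}}\frac1n\,\E\|\widehat{\bx}(\by)-\bx\|_2^2
  =\frac1n\,\E\big\|\bx-\E[\bx\mid\by]\big\|_2^2 .
\end{equation}
The denoiser $\widehat{\bx}$ may depend on the whole graph and on the law of $\bx$.
Returning $\by$ shows that $\mmse(\G;\sigma)\le\sigma^2$.
A denoiser is \emph{$K$-local} if its output at each node depends only on the observations within $K$ hops.
Graph filters of order $K$ and message passing networks with $K$ layers are $K$-local.

For a finite set $\mathcal{A}\subset\mathbb{R}$, let $m_{\mathcal{A}}(\sigma)$ be the optimal error for estimating a single uniform element $c\in\mathcal{A}$ from $c+\sigma w$.
This is a continuous function of $\sigma$.
We write $m(\sigma)$ when $\mathcal{A}=\{-1,1\}$.
Logarithms and entropies are natural.

\section{Transferability of the Optimal Error}\label{sec:transfer}

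Let $\bz$ have independent uniform entries in $\{0,1\}$, and define the \emph{parity signal} by
\begin{equation}\label{eq:parity}
  [\bx]_v=\cos\big(\pi[\bA\bz]_v\big)\in\{-1,1\}.
\end{equation}
That is, $\bx$ is white noise passed through one graph shift and one pointwise nonlinearity.
On a graph without isolated nodes, each entry of $\bx$ is a uniform sign.
Denoising the nodes separately therefore shows that
\begin{equation}\label{eq:range}
  0\le\mmse(\G;\sigma)\le m(\sigma).
\end{equation}
Our main result says that the local distribution can leave almost all of this range open.

\begin{theorem}\label{thm:parity}
For every $\varepsilon>0$, there are a degree $d$ and connected $d$-regular graphs $\G_K,\G_K'$, $K\ge1$, on which the parity signal has the following properties.
\begin{enumerate}
\item Both $\mu_K(\G_K)$ and $\mu_K(\G_K')$ are the law of independent uniform signs on the $K$-ball of the $d$-regular tree.
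\item For all $K\ge 1$ and $\sigma>0$, we have $\mmse(\G_K;\sigma)\le\varepsilon\sigma^2$.
\item For all $\sigma>0$, we have $\mmse(\G_K';\sigma)\to m(\sigma)$ as $K\to\infty$.
\end{enumerate}
Moreover, $\G_K'$ covers $\G_K$, and both have at most $2(K+1)d^{18(K+1)}$ nodes.
\end{theorem}

Theorem~\ref{thm:parity} is proved in Appendix~\ref{app:parity}.
The degree and the signal model stay fixed as $K$ grows.
At any fixed radius, the Wasserstein distance that controls the transferability bound of~\cite{RGBS} is eventually zero between the two local distributions.
Hence no bound on the change in optimal error can vanish with that distance.

\subsection{Examples and Discussion}

The graphs of Theorem~\ref{thm:parity} also limit what can be expected of local methods, and they separate tasks other than denoising.

\topic{Example: Deep local denoisers}
The signal is independent across each $K$-ball of $\G_K$.
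Thus, every $K$-local denoiser has error at least $m(\sigma)$ on $\G_K$, while the optimum is at most $\varepsilon\sigma^2$.
By the size bound, $K$ is of order $\log n$.
So the statement covers networks whose depth is a small multiple of $\log n$.

\topic{Example: Interpolation}
Suppose that each node is sampled without noise, independently with probability $\theta$.
Work over $\F_2$.
The value at a node $v$ is determined by the samples if row $v$ of $\bA$ lies in the span of the sampled rows, and it is independent of the samples otherwise.
The proof of Theorem~\ref{thm:parity} gives $\bA$ rank at most $\varepsilon n$ on $\G_K$, so at most $\varepsilon n$ sampled rows lie outside the span of the other sampled rows.
The expected number of such rows is $\theta\sum_v\pi_v$, where $\pi_v$ is the probability that row $v$ is outside the span of the other sampled rows.
Hence Gaussian elimination recovers all but an expected fraction $\varepsilon/\theta$ of the signal.
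On $\G_K'$, the nullity of $\bA$ is at most a fraction $1/(K+1)$ of its size.
There, no sampling set determines more than that fraction of additional nodes.

\topic{Intermediate values}
The optimal error of a disjoint union is the average of the errors of its parts, weighted by size.
Taking unions of copies of $\G_K$ and $\G_K'$, every value between $\varepsilon\sigma^2$ and $m(\sigma)$ occurs as a limit of optimal errors, always with the same limiting local distribution.

\topic{The role of the degree}
The degree must grow as $\varepsilon\to0$.
Indeed, fix a node $v$, and reveal all of $\bz$ except at one neighbor of $v$.
Then $[\bx]_v$ is a uniform sign observed $d$ times, so $\mmse(\G;\sigma)\ge m(\sigma/\sqrt d)>0$ on every $d$-regular graph.
Our proof gives $d=O(\varepsilon^{-C})$ with a very large absolute constant $C$, which we have not tried to optimize.

\section{Extension to Stationary Signals}\label{sec:stationary}

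The nonlinearity in~\eqref{eq:parity} is not needed.
A standard model in GSP is that of a \emph{stationary} signal, obtained by applying graph filters to white noise~\cite{Marques}.
We consider
\begin{equation}\label{eq:linear}
  \bx=\bA\bz+\bz',
\end{equation}
where $\bz$ and $\bz'$ are independent, and have i.i.d.\ centered entries with laws $\nu$ and $\nu'$, respectively.
The covariance of $\bx$ is $P(\bA)$, where $P(\lambda)=\operatorname{Var}(\nu)\lambda^2+\operatorname{Var}(\nu')$.
If $\nu$ and $\nu'$ are Gaussian, then the Wiener filter is optimal, and its error is
\begin{equation}\label{eq:wiener}
  \frac1n\sum_{j=1}^n\frac{\sigma^2P(\lambda_j)}{\sigma^2+P(\lambda_j)},
\end{equation}
where $\lambda_j$ are the eigenvalues of $\bA$.
This is the average of a continuous function of the eigenvalues, so it is continuous under local convergence of bounded degree graphs.
For other laws, the optimal error need not transfer at all.

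\begin{theorem}\label{thm:linear}
For all $\varepsilon\in(0,1)$ and $\sigma>0$, there are a degree $d$, finitely supported centered laws $\nu,\nu'$, and connected $d$-regular graphs $\G_K,\G_K'$ of girth at least $2K+4$, such that the signal~\eqref{eq:linear} satisfies, for every $K\ge1$,
\begin{equation}
  \mu_K(\G_K)=\mu_K(\G_K'),\qquad
  \mmse(\G_K;\sigma)\le\varepsilon\sigma^2,\qquad
  \mmse(\G_K';\sigma)\ge(1-\varepsilon)\sigma^2 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:linear} is proved in Appendix~\ref{app:linear}.
Along the two sequences, the expected power spectra have the same limit, and so do the errors~\eqref{eq:wiener} of the best linear denoisers.
Nevertheless, almost all of the noise can be removed on one sequence, and almost none on the other.

\section{Graphs of Large Girth and Small Rank}\label{sec:graphs}

For a prime $p$, let $\rk_p(\G)$ be the rank of $\bA$ over $\F_p$, divided by $n$.
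The parity signal has entropy $\rk_2(\G)\log2$ per node, and $\rk_p$ plays a similar role for~\eqref{eq:linear}.
Both separations come from the following result.

\begin{theorem}\label{thm:graphs}
Let $p$ be a prime, let $a\ge5$ be an integer, and put $d=p^{2a}$.
For all integers $N,M\ge2$, there are connected $d$-regular bipartite graphs $\G$ and $\G'$ of girth at least $2N$ such that
\begin{equation}
  \rk_p(\G)\le\eta_{p,a}:=\big(1-p^{-45}\big)^{\lfloor a/5\rfloor},
  \qquad
  \rk_p(\G')\ge1-\frac1M .
\end{equation}
The graph $\G$ has at most $2d^{18(N-1)}$ nodes, and $\G'$ is a cover of $\G$ with at most $M$ times as many nodes.
\end{theorem}

The point is that $\eta_{p,a}$ tends to zero as $a\to\infty$ and does not depend on the girth.
This is in contrast with the continuity of the rank over the reals; see~\cite{Jaikin} for background on the corresponding approximation problem in positive characteristic.
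The rest of this section describes $\G$ and states the three lemmas from which Appendix~\ref{app:graphs} deduces Theorem~\ref{thm:graphs}.

\subsection{Points and Lines}

Put $s=p^a$ and $q=s^2=d$, and write $\bar b=b^s$ for $b\in\F_q$, entrywise for vectors and matrices.
For a commutative $\F_q$-algebra $R$, let $\Gamma(R)$ be the group of $6\times6$ matrices over $R[t]/(t^N)$ that are congruent to $I$ modulo $t$.
The \emph{coordinates} of $X\in\Gamma(R)$ are the entries of its coefficients of $t,\dots,t^{N-1}$.
If $k$ is a power of $p$, a superscript $(k)$ on a matrix means that all of its coefficients in $R$ are raised to the power $k$, with $t$ left fixed.
Using $3\times3$ blocks, define
\begin{equation}
  u(b)=\begin{pmatrix}I&tb\\0&I\end{pmatrix},\qquad
  \ell(b)=\begin{pmatrix}I&0\\tb&I\end{pmatrix},\qquad
  \Phi(X)=\begin{pmatrix}0&I\\I&0\end{pmatrix}X^{(s)}\begin{pmatrix}0&I\\I&0\end{pmatrix}.
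\end{equation}
Then $\Phi$ is an endomorphism of $\Gamma(R)$, with $\Phi(u(b))=\ell(b^{(s)})$ and $\Phi(\ell(b))=u(b^{(s)})$.
Let $\zeta(X)$ be the upper right block of the coefficient of $t$ in $X$, viewed also as a vector in $R^9$.
Note that $\zeta(XX')=\zeta(X)+\zeta(X')$.

The \emph{points} are the elements of the finite group
\begin{equation}
  Q=\{\gamma\in\Gamma(\F_q):\Phi(\gamma)=\gamma\}.
\end{equation}
The condition says that each coefficient of $\gamma$ has the form
$\left(\begin{smallmatrix}b_1&b_2\\\bar b_2&\bar b_1\end{smallmatrix}\right)$.
Hence $|Q|=q^{18(N-1)}$, and $\zeta:Q\to\F_q^9$ is a surjective homomorphism.

The norm $b\mapsto b\bar b$ maps $\F_q$ onto $\F_s$.
So for each $i\in\F_q$ we can choose a column vector $v_i=(1,i,c_i)^{\mathsf T}\in\F_q^3$ with $v_i^{\mathsf T}\bar v_i=0$.
We have
\begin{equation}\label{eq:nonorth}
  v_i^{\mathsf T}\bar v_j\ne0\qquad\text{for }i\ne j.
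\end{equation}
Otherwise, the plane spanned by $v_i$ and $v_j$ would lie in its own orthogonal complement for a nondegenerate Hermitian form on $\F_q^3$, and that complement has dimension one.

Put $\xi_i=v_iv_i^{\mathsf T}$, so that $\xi_i\bar\xi_i=\bar\xi_i\xi_i=0$.
For $\lambda\in R$, define
\begin{equation}\label{eq:U}
  U_i(\lambda)=\ell(\lambda^s\bar\xi_i)\,u(\lambda\xi_i)
  =I+t\begin{pmatrix}0&\lambda\xi_i\\\lambda^s\bar\xi_i&0\end{pmatrix}.
\end{equation}
Any $u(\lambda\xi_i)$ commutes with any $\ell(\lambda'\bar\xi_i)$.
It follows that $U_i(\lambda+\lambda')=U_i(\lambda)U_i(\lambda')$, and that
\begin{equation}\label{eq:Ulang}
  U_i(\lambda)=\Phi\big(U_i(\lambda)\big)\,u\big((\lambda-\lambda^q)\xi_i\big).
\end{equation}
In particular, $U_i(\F_q)$ is a subgroup of $Q$ of order $q$.
Its left cosets $\gamma U_i(\F_q)$ are the \emph{lines} of direction $i$.
Let $\mathcal{I}$ be the bipartite graph that joins each point to the lines containing it.
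It has $|Q|$ nodes on each side and is $q$-regular.

\begin{lemma}\label{lem:girth}
The graph $\mathcal{I}$ has girth at least $2N$.
\end{lemma}

Lemma~\ref{lem:girth} is proved in Appendix~\ref{app:girth}.
The graph $\G$ will be a connected component of $\mathcal{I}$.

\subsection{Functions of Low Degree on Lines}

Say that $f:Q\to\F_q$ has \emph{line degree at most $D$} if, for all $\gamma\in Q$ and $i\in\F_q$, the function $\lambda\mapsto f(\gamma U_i(\lambda))$ agrees on $\F_q$ with a polynomial of degree at most $D$.
A polynomial of degree at most $q-2$ sums to zero over $\F_q$.
Hence functions of line degree at most $q-2$ give null vectors of the adjacency matrix of $\mathcal{I}$.
Counting constraints gives no reason for many such functions to exist.
The next lemma, which is the main step, supplies them.

\begin{lemma}\label{lem:extension}
Let $b\in\F_q^9$.
Every $\F_q$-valued function on the fiber $\{\gamma\in Q:\zeta(\gamma)=b\}$ extends to a function on $Q$ of line degree at most $16s+8$.
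\end{lemma}

Lemma~\ref{lem:extension} is proved in Appendix~\ref{app:extension}.
The bound is of order $\sqrt q$, and a fiber contains a fraction $q^{-9}$ of the points, whatever the value of $N$.
The idea is to embed $Q$ in the solution set of an equation that allows one to extract roots of functions repeatedly.
Each extraction lowers the degree along a line, down to a threshold that depends only on how solutions grow in the directions transverse to the line.

To raise the fraction $q^{-9}$ to nearly one, we multiply by functions of $\zeta$.
These are supplied by the lifted Reed--Solomon codes of Guo, Kopparty, and Sudan~\cite{GKS}.

\begin{lemma}\label{lem:lifted}
Let $\mathcal{L}$ be the space of functions $\varphi:\F_q^9\to\F_q$ such that, for all $b,b'\in\F_q^9$, the function $\lambda\mapsto\varphi(b+\lambda b')$ agrees on $\F_q$ with a polynomial of degree at most $q-1-23s$.
Then $\dim\mathcal{L}\ge(1-\eta_{p,a})q^9$.
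\end{lemma}

Appendix~\ref{app:lifted} carries out the argument of~\cite{GKS} with these parameters.

\begin{remark}[Sources of the construction]
The equation used for Lemma~\ref{lem:extension} is of the type studied by Lang and by Deligne and Lusztig~\cite{Lang,DL}.
Its lines are modeled on Moret-Bailly's families of supersingular abelian surfaces~\cite{MB}, and obtaining good codes from supersingular points goes back to~\cite{TVZ}.
The extraction of roots is the Cartier operator, used as in the proof of Christol's theorem~\cite{CKMR}.
Codes with Reed--Solomon constraints on cosets in matrix groups were studied in~\cite{DLZ}.
The cover $\G'$ is a cyclic version of the convolutional construction of~\cite{JZ}.
That a signal of small entropy can look locally like white noise on a tree is the phenomenon found by Ornstein and Weiss~\cite{OW}.
\end{remark}

\section{Conclusion}

The local distribution of a graph signal determines its power spectrum and the error of every fixed local method.
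We have shown that it can say essentially nothing about the smallest achievable error.
This holds for signals generated in one hop from white noise, on regular graphs whose balls are trees up to a logarithmic radius.
A guarantee that the optimal error transfers must therefore assume more, either about the signal, as in the Gaussian case, or about the graphs.

Our graphs are algebraic, and their degree is large.
It would be interesting to know whether the optimal error can fail to transfer between cubic graphs of large girth, and to characterize the driving noises for which it transfers across all graphs of bounded degree.

\appendix

\section{Proof of Theorem~\ref{thm:parity}}\label{app:parity}

We first relate the optimal error to entropy.
The side information in the following lemma is needed only in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:entropy}
Let $\bc$ be a random vector whose $n$ entries are each uniform on a finite set $\mathcal{A}\subset\mathbb{R}$.
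Let $Z$ be a finitely valued random variable, with $\bw$ independent of $(\bc,Z)$, and put $h=H(\bc\mid Z)/n$.
Then, for $0<\sigma'<\sigma$,
\begin{equation}
  m_{\mathcal{A}}(\sigma')-\frac{2(\log|\mathcal{A}|-h)}{(\sigma')^{-2}-\sigma^{-2}}
  \le\frac1n\,\E\big\|\bc-\E[\bc\mid\bc+\sigma\bw,Z]\big\|_2^2\le2h\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\by_\tau=\sqrt\tau\,\bc+\bw$ and $J(\tau)=I(\bc;\by_\tau\mid Z)/n$.
Let $e(\tau)$ be the optimal error per entry for estimating $\bc$ from $(\by_\tau,Z)$; it is nonincreasing in $\tau$.
The identity of Guo, Shamai, and Verd\'u~\cite{GSV}, applied conditionally on $Z$, states that $J'(\tau)=e(\tau)/2$.
Thus $\tau e(\tau)/2\le J(\tau)\le h$, which gives the upper bound at $\tau=\sigma^{-2}$.

Let $J_0$ and $e_0$ be the same quantities for one entry and no side information.
Subadditivity of the differential entropy of $\by_\tau$ gives $J\le J_0$.
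Also,
\[
  H(\bc\mid\by_\tau,Z)\le\sum_vH\big([\bc]_v\mid[\by_\tau]_v\big)=n\big(\log|\mathcal{A}|-J_0(\tau)\big),
\]
so $J\ge J_0-\Delta$ with $\Delta=\log|\mathcal{A}|-h$.
For $\tau'>\tau$, we conclude that
\[
  \frac{\tau'-\tau}{2}\,e(\tau)\ge J(\tau')-J(\tau)\ge J_0(\tau')-J_0(\tau)-\Delta
  \ge\frac{\tau'-\tau}{2}\,e_0(\tau')-\Delta .
\]
Taking $\tau=\sigma^{-2}$ and $\tau'=(\sigma')^{-2}$ gives the lower bound.
\end{proof}

Take $p=2$, and choose $a\ge5$ with $2\eta_{2,a}\log2\le\varepsilon$.
Let $\G_K,\G_K'$ be the graphs of Theorem~\ref{thm:graphs} for $N=K+2$ and $M=K+1$.
They satisfy the covering and size claims.

The girth is at least $2K+4$, so every $(K+1)$-ball is a ball of the $d$-regular tree.
List the nodes of a $K$-ball by increasing distance from its root.
Each node $v$ in the list has a child that is adjacent to no earlier node.
The value of $\bz$ at this child makes $[\bx]_v$ a uniform sign independent of the earlier ones.
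This proves the first property.

The vector $\bA\bz$ modulo $2$ is uniform on the image of $\bA$ over $\F_2$, so $H(\bx)/n=\rk_2(\G)\log2$ on any graph $\G$.
Apply Lemma~\ref{lem:entropy} with $\bc=\bx$ and constant $Z$.
The upper bound gives the second property.
The lower bound gives $\liminf_K\mmse(\G_K';\sigma)\ge m(\sigma')$ for every $\sigma'<\sigma$.
Continuity of $m$ and~\eqref{eq:range} give the third property.

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Rescaling $\nu$, $\nu'$, and $\sigma$ by a common factor preserves the claim.
Centering $\nu$ and $\nu'$ only shifts $\bx$ by a constant that is the same on all $d$-regular graphs.
We may therefore choose $\sigma$ and ignore centering.

For a prime $p$ and an integer $L\ge d$, put $\sigma=\sqrt p$ and $\mathcal{A}=\{0,\dots,p-1\}$.
Let the entries of $\bz$ be uniform on $\mathcal{A}$, and let $\bz'=p\mathbf{k}$, where the entries of $\mathbf{k}$ are uniform on $\{1,\dots,L\}$.
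Take $\G_K,\G_K'$ from Theorem~\ref{thm:graphs} with $N=K+2$.
Their $(K+1)$-balls are all isomorphic, so $\mu_K(\G_K)=\mu_K(\G_K')$.
We choose $p,a,L,M$ at the end, independently of $K$.

\topic{The upper bound}
On $\G_K$, the signal lies in the lattice $\Lambda=\bA\Z^n+p\Z^n$.
This is a union of at most $p^{\eta_{p,a}n}$ cosets of $p\Z^n$.
Let $\widehat{\bx}$ be a point of $\Lambda$ nearest to $\by$.
For $\mathbf{e}\in\Lambda$, the event $\widehat{\bx}-\bx=\mathbf{e}$ implies $2\sigma\langle\bw,\mathbf{e}\rangle\ge\|\mathbf{e}\|_2^2$, so it has probability at most $\exp(-\|\mathbf{e}\|_2^2/(8\sigma^2))$.
Therefore,
\[
  \E\exp\Big(\frac{\|\widehat{\bx}-\bx\|_2^2}{16\sigma^2}\Big)
  \le\sum_{\mathbf{e}\in\Lambda}\exp\Big(-\frac{\|\mathbf{e}\|_2^2}{16\sigma^2}\Big)
  \le p^{\eta_{p,a}n}\,\Theta_p^{\,n},
  \qquad
  \Theta_p=1+2\sum_{j\ge1}e^{-(j-1/2)^2p/16}.
\]
For the last step, the sum over each coset factors into $n$ sums over residue classes modulo $p$, each of which is at most $\Theta_p$.
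Jensen's inequality gives
\begin{equation}\label{eq:linup}
  \mmse(\G_K;\sigma)\le16\sigma^2\big(\eta_{p,a}\log p+\log\Theta_p\big).
\end{equation}

\topic{The lower bound}
On $\G_K'$, write $\bA\bz=\bc+p\mathbf{r}$ with $\bc\in\mathcal{A}^n$, so that $\mathbf{r}\in\{0,\dots,d-1\}^n$.
Next, write $\mathbf{k}+\mathbf{r}=\mathbf{k}^\circ+L\mathbf{b}$ with $\mathbf{k}^\circ\in\{1,\dots,L\}^n$ and $\mathbf{b}\in\{0,1\}^n$.
The vector $\mathbf{k}^\circ$ is uniform and independent of $\bz$.
Since $[\mathbf{b}]_v=0$ whenever $[\mathbf{k}^\circ]_v\ge d$, we have $H(\mathbf{b}\mid\mathbf{k}^\circ)\le n(d/L)\log2$.
Put $Z=(\mathbf{k}^\circ,\mathbf{b})$.
Then
\[
  \frac1nH(\bc\mid Z)\ge\frac1nH(\bc)-\frac dL\log2\ge\Big(1-\frac1M\Big)\log p-\frac dL\log2 .
\]
Each entry of $\bc$ is uniform on $\mathcal{A}$, and $\bx-\bc$ is a function of $Z$.
Revealing $Z$ cannot increase the optimal error, so Lemma~\ref{lem:entropy} gives, for $\sigma'<\sigma$,
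\begin{equation}\label{eq:linlow}
  \mmse(\G_K';\sigma)\ge m_{\mathcal{A}}(\sigma')
  -\frac{2\big(M^{-1}\log p+dL^{-1}\log2\big)}{(\sigma')^{-2}-\sigma^{-2}} .
\end{equation}

\topic{Choice of parameters}
As $p\to\infty$, we have $\Theta_p\to1$.
We also have $m_{\mathcal{A}}(\sigma)/\sigma^2\to1$.
To see this, note that the ratio equals $\E\operatorname{Var}(w\mid c+\sigma w)$, which is at most one.
Given $c+\sigma w$, the variable $w$ has standard Gaussian weights on a grid of spacing $p^{-1/2}$, whose endpoints tend to $-\infty$ and $+\infty$ in probability.
By convergence of Riemann sums, its conditional variance tends to one in probability, and Fatou's lemma gives the claim.

Choose $p$ so that $16\log\Theta_p\le\varepsilon/2$ and $m_{\mathcal{A}}(\sigma)>(1-\varepsilon/2)\sigma^2$.
By continuity, choose $\sigma'<\sigma$ with $m_{\mathcal{A}}(\sigma')\ge(1-\varepsilon/2)\sigma^2$.
Next, choose $a$ so that $16\eta_{p,a}\log p\le\varepsilon/2$, which fixes $d$.
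Finally, choose $L$ and $M$ so that the fraction in~\eqref{eq:linlow} is at most $\varepsilon\sigma^2/2$.
Then~\eqref{eq:linup} and~\eqref{eq:linlow} are the required bounds.

\section{Proof of Theorem~\ref{thm:graphs}}\label{app:graphs}

\topic{The graph of small rank}
Let $\mathcal{C}$ be the span of the functions $\gamma\mapsto\varphi(\zeta(\gamma))f(\gamma)$, where $\varphi\in\mathcal{L}$ and $f$ has line degree at most $16s+8$.
Since $\zeta(\gamma U_i(\lambda))=\zeta(\gamma)+\lambda\xi_i$, every element of $\mathcal{C}$ has line degree at most
\[
  (q-1-23s)+(16s+8)\le q-2 .
\]
Thus it sums to zero on every line.

Choose a set $S\subseteq\F_q^9$ of size $\dim\mathcal{L}$ such that restriction maps $\mathcal{L}$ onto $\F_q^S$.
For $b\in S$, let $\varphi_b\in\mathcal{L}$ equal one at $b$ and zero on the rest of $S$.
On $\zeta^{-1}(S)\subseteq Q$, the function $(\varphi_b\circ\zeta)f$ equals $f$ on the fiber over $b$, and vanishes on the other fibers.
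By Lemma~\ref{lem:extension}, the values of $f$ on that fiber can be prescribed arbitrarily.
Hence $\mathcal{C}$ restricts onto the space of all functions on $\zeta^{-1}(S)$.
All fibers have $|Q|/q^9$ points, so Lemma~\ref{lem:lifted} gives $\dim\mathcal{C}\ge(1-\eta_{p,a})|Q|$.

The incidence matrix of lines and points thus has rank at most $\eta_{p,a}|Q|$ over $\F_q$.
Its entries lie in $\F_p$, so its rank over $\F_p$ is the same.
The adjacency matrix of $\mathcal{I}$ has twice this rank, and so $\rk_p(\mathcal{I})\le\eta_{p,a}$.
Rank is additive over connected components, so some component $\G$ satisfies $\rk_p(\G)\le\eta_{p,a}$.
It has at most $2|Q|$ nodes, and girth at least $2N$ by Lemma~\ref{lem:girth}.

\topic{The cover of large rank}
A regular bipartite graph has a perfect matching.
We can therefore order the two sides of $\G$ so that its biadjacency matrix is $\mathbf{I}+\bB$, where $\bB$ has entries in $\{0,1\}$ and zero diagonal.
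Take $M$ copies of each node, indexed by $j\in\Z/M\Z$.
Join copy $j$ of each row node to copy $j$ of its matched neighbor, and to copy $j-1$ of each of its other neighbors.
This gives a cover of $\G$.

A null vector $(f_j)_j$ of the new biadjacency matrix satisfies $f_j=-\bB f_{j-1}$ for all $j$, so it is determined by $f_0$.
The cover thus has $\rk_p\ge1-1/M$, and so does one of its components $\G'$.
Since $\G$ is connected, $\G'$ covers $\G$.
A cycle in $\G'$ projects to a closed nonbacktracking walk in $\G$, so $\G'$ also has girth at least $2N$.

\section{Proof of Lemma~\ref{lem:girth}}\label{app:girth}

Distinct lines through a common point have distinct directions.
So a cycle of length $2k$ in $\mathcal{I}$ yields a relation
\[
  U_{i_1}(\lambda_1)\cdots U_{i_k}(\lambda_k)=I,
  \qquad \lambda_j\in\F_q\setminus\{0\},\quad i_j\ne i_{j+1}.
\]
Suppose that $k<N$.
The coefficient of $t^k$ on the left is the product of the $k$ block matrices that multiply $t$ in~\eqref{eq:U}.
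One of its blocks is a nonzero multiple of the alternating product
\[
  \xi_{i_1}\bar\xi_{i_2}\xi_{i_3}\cdots
  =v_{i_1}\,(v_{i_1}^{\mathsf T}\bar v_{i_2})\,(\bar v_{i_2}^{\mathsf T}v_{i_3})\cdots,
\]
which ends in $v_{i_k}^{\mathsf T}$ or $\bar v_{i_k}^{\mathsf T}$.
This is nonzero by~\eqref{eq:nonorth}, a contradiction.

\section{Proof of Lemma~\ref{lem:extension}}\label{app:extension}

For a commutative $\F_q$-algebra $R$, call $X\in\Gamma(R)$ a \emph{solution} if
\begin{equation}\label{eq:lang}
  X=\Phi(X)\,u\big(\zeta(X)-\zeta(X)^{(q)}\big).
\end{equation}
Every point of $Q$ is a solution over $\F_q$.

Represent the given function on the fiber by a polynomial $f$ over $\F_q$ in the coordinates of $X$.
Fix a power $E=q^e$ with $e\ge1$ and $E>s\deg f$.
Note that $c^E=c$ for all $c\in\F_q$.
Throughout, $r$ and $\rho$ range over $\{0,\dots,E-1\}^9$, and $\zeta^r$ is the corresponding monomial in the nine entries of $\zeta$.

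\topic{Step 1: Extracting roots}
We claim that there are polynomials $f_r$ over $\F_q$ in the coordinates such that every solution $X$, over every $R$, satisfies
\begin{equation}\label{eq:roots}
  f(X)=\sum_r\zeta(X)^r\,f_r(X)^E .
\end{equation}
By~\eqref{eq:lang}, each coordinate of a solution equals a fixed polynomial in $\zeta(X)$ and the $s$th powers of the coordinates.
Applying this substitution $2e$ times writes $f(X)$ as a fixed polynomial in $\zeta(X)$ and the $E$th powers of the coordinates.
Divide each exponent of $\zeta(X)$ by $E$ with remainder, and group the terms by their vector of remainders $r$.
The entries of $\zeta(X)$ are themselves coordinates, and a polynomial over $\F_q$ in $E$th powers is an $E$th power.
This proves~\eqref{eq:roots}.

It follows that $\sum_rb^rf_r$ agrees with $f$ on the fiber over $b$.
It remains to show that each $f_r$ has line degree at most $16s+8$.

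\topic{Step 2: A formal solution around a line}
Fix $\gamma\in Q$ and $i\in\F_q$.
Let $R=\F_q[\lambda][[y_1,\dots,y_8]]$, the ring of power series in $y_1,\dots,y_8$ whose coefficients are polynomials in an indeterminate $\lambda$.
Complete $\xi=\xi_i$ to a basis $\xi,b_1,\dots,b_8$ of the $3\times3$ matrices over $\F_q$.
Put $y=\sum_jy_jb_j$ and $U=U_i(\lambda)$.
Since the matrices $u(\cdot)$ commute with each other,
\begin{equation}\label{eq:T}
  T:=U\,u(y-y^{(q)})\,U^{-1}
  =\ell(\lambda^s\bar\xi)\,u(y-y^{(q)})\,\ell(-\lambda^s\bar\xi).
\end{equation}
Thus, every monomial $\lambda^jy_1^{\alpha_1}\cdots y_8^{\alpha_8}$ in a coordinate of $T$ has $j\le2s$ and $|\alpha|:=\sum_k\alpha_k\ge1$.
In particular, $\Phi^k(T)-I$ has order at least $s^k$ in $y_1,\dots,y_8$, so the limit
\[
  Y=\lim_{k\to\infty}\Phi^k(T)\cdots\Phi(T)\,T
\]
exists in $\Gamma(R)$.
It satisfies $Y=\Phi(Y)T$, and it equals $I$ at $y=0$.
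The series all of whose monomials satisfy $j\le2s|\alpha|$ form a closed subring of $R$.
This subring contains the coordinates of $T$, and hence those of $Y$.

Put $X=\gamma YU$.
The coefficient of $t$ in $T$ has upper right block $y-y^{(q)}$, and its other blocks vanish.
Therefore $\zeta(\Phi^{2k}(T))=y^{(q^k)}-y^{(q^{k+1})}$ and $\zeta(\Phi^{2k+1}(T))=0$.
The sum telescopes to $\zeta(Y)=y$, so
\begin{equation}\label{eq:zeta}
  \zeta(X)=\zeta(\gamma)+\lambda\xi+y .
\end{equation}
Using~\eqref{eq:zeta}, \eqref{eq:Ulang}, and~\eqref{eq:T} in turn,
\begin{align*}
  \Phi(X)\,u\big(\zeta(X)-\zeta(X)^{(q)}\big)
  &=\gamma\,\Phi(Y)\,\Phi(U)\,u\big((\lambda-\lambda^q)\xi\big)\,u(y-y^{(q)})\\
  &=\gamma\,\Phi(Y)\,U\,u(y-y^{(q)})
  =\gamma\,\Phi(Y)\,T\,U=X .
\end{align*}
So $X$ is a solution over $R$, and it equals $\gamma U_i(\lambda)$ at $y=0$.
The coordinates of $U$ have degree at most $s$ in $\lambda$, so the monomials in the coordinates of $X$ satisfy $j\le s+2s|\alpha|$.
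Hence every monomial of $f(X)$ satisfies
\begin{equation}\label{eq:growth}
  j\le s\deg f+2s|\alpha| .
\end{equation}

\topic{Step 3: The degree of the roots}
Put $m_\rho=\lambda^{\rho_0}y_1^{\rho_1}\cdots y_8^{\rho_8}$.
These monomials form a basis of $R$ over its subring of $E$th powers, which is $\F_q[\lambda^E][[y_1^E,\dots,y_8^E]]$.
Write
\[
  f(X)=\sum_\rho m_\rho\,g_\rho^E,\qquad g_\rho\in R .
\]
A term $\lambda^k$ of $g_\rho|_{y=0}$ comes from the monomial $\lambda^{Ek}m_\rho$ of $f(X)$, for which $|\alpha|<8E$.
By~\eqref{eq:growth} and the choice of $E$, we get $Ek<E+16sE$.
So $g_\rho|_{y=0}$ has degree at most $16s$.

We now change basis.
Write $\zeta$ for $\zeta(X)$.
By~\eqref{eq:zeta}, its entries are obtained from $\lambda,y_1,\dots,y_8$ by an invertible affine substitution over $\F_q$.
Thus $\{\zeta^r\}$ and $\{m_\rho\}$ are both bases of $\F_q[\lambda,y_1,\dots,y_8]$ over its subring of $E$th powers.
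It follows that $\{\zeta^r\}$ is also a basis of $R$ over the $E$th powers in $R$.
Each $m_\rho$ has total degree less than $9E$ as a polynomial in $\zeta$, so
\[
  m_\rho=\sum_r\zeta^r\,c_{\rho r}^E
\]
for polynomials $c_{\rho r}$ of total degree at most $8$.
Consequently,
\[
  f(X)=\sum_r\zeta^r\Big(\sum_\rho c_{\rho r}\,g_\rho\Big)^E .
\]
Compare this with~\eqref{eq:roots}, which applies because $X$ is a solution.
Expansions in a basis are unique, and taking $E$th powers is injective on the integral domain $R$.
Hence $f_r(X)=\sum_\rho c_{\rho r}g_\rho$.
Setting $y=0$ shows that $f_r(\gamma U_i(\lambda))$ has degree at most $16s+8$ in $\lambda$.
The polynomials $f_r$ were chosen before $\gamma$ and $i$, so this holds on every line.

\section{Proof of Lemma~\ref{lem:lifted}}\label{app:lifted}

The monomials with exponents $r\in\{0,\dots,q-1\}^9$ form a basis of the functions on $\F_q^9$.
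Each $r_k$ has $2a$ digits in base $p$, in positions $0,\dots,2a-1$.
Call $r$ \emph{good} if, for some $c$ with $a\le c\le2a-5$, the digits of all nine $r_k$ vanish in positions $c,\dots,c+4$.
There are $\lfloor a/5\rfloor$ disjoint windows of this kind.
For a uniform $r$, they vanish independently, each with probability $p^{-45}$.
So at least $(1-\eta_{p,a})q^9$ exponents are good, and it suffices to show that their monomials lie in $\mathcal{L}$.

Let $r$ be good, with window starting at $c$.
By Lucas' theorem, each power of $\lambda$ in $\prod_k(b_k+\lambda b_k')^{r_k}$ has exponent $j=\sum_kj_k$, where every digit of $j_k$ is at most the corresponding digit of $r_k$.
Each $j_k$ has residue at most $p^c-1$ modulo $p^{c+5}$, so $j$ has residue at most $9(p^c-1)$.
Write $j=j'+qj''$ with $0\le j'<q$.
Then $j''\le8$, and $j'\le q-p^{c+5}+9(p^c-1)$ because $p^{c+5}$ divides $q$.
On $\F_q$ we have $\lambda^j=\lambda^{j'+j''}$, and
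\[
  j'+j''\le q-1-(p^5-9)p^c\le q-1-23s ,
\]
since $p^5\ge32$ and $c\ge a$.

\end{document}
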